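\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CH}{\mathrm{CH}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ot}{\tilde{O}}

\begin{document}
\title{Fully Dynamic Chamfer Distance from Vacant Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goranci, Jiang, Kiss, Szilagyi and Yang showed that the $\ell_1$ Chamfer
distance from a set $A$ to a set $B$ can be approximated under insertions and
deletions at essentially the cost of approximate nearest neighbor search. We
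give a short, self-contained proof of their theorem. Their algorithm keeps
implicit track of the quad-tree cell in which each point of $A$ first meets
$B$. Ours picks a grid cell that contains no point of $B$, and then a uniform
point of $A$ in that cell. The cells are maintained separately from one another,
so no hierarchy is needed. The analysis also removes the quadratic dependence
of the query time on the approximation ratio of the oracle.
\end{abstract}

\section{Introduction}

Let $A,B\subset\mathbb{R}^d$ have at most $n$ points each. The \emph{Chamfer
distance} from $A$ to $B$ in the $\ell_1$ norm is
\[
  \CH(A,B)=\sum_{a\in A}\delta(a),
  \qquad\text{where}\quad \delta(a)=\min_{b\in B}\|a-b\|_1 .
\]
It is a common way to compare point clouds, and for fixed sets it can be
$(1+\epsilon)$-approximated in near-linear time~\cite{BIJSW}. In the
\emph{fully dynamic} problem, points enter and leave both sets. The difficulty
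is that one update to $B$ can change every term of the sum.

Goranci, Jiang, Kiss, Szilagyi and Yang~\cite{GJKSY} reduced this problem to
dynamic approximate nearest neighbor (NN) search. We give a simpler proof of
their main theorem, in the following slightly stronger form. The model is
theirs and is recalled in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and $\alpha>0$. Given a $(1+\alpha/2)$-approximate NN
oracle with time parameter $\tau$, one can process insertions and deletions in
$A$ and $B$ in $\Ot(\tau)$ worst-case time each, and answer a query in
$\Ot((d+\tau)\epsilon^{-2})$ time with a value that is, with high probability,
a $(1+\alpha+\epsilon)$-approximation to $\CH(A,B)$.

With a $(1+\alpha)$-approximate oracle, the same holds with query time
$\Ot((d+\tau)\epsilon^{-2}\max\{1,\alpha^2\})$.
\end{theorem}

The theorem in~\cite{GJKSY} has the second query bound. It is stated for a
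$(1+\Theta(\alpha))$-approximate oracle, and the algorithm there calls a
$(1+\alpha/4)$-approximate one.

\subsection{Technical Contribution}

As in~\cite{BIJSW,GJKSY}, we use importance sampling. This requires weights
$w(a)\ge\delta(a)$ of total $\Ot(\CH(A,B))$, and a way to draw $a\in A$ in
proportion to $w(a)$ while the sets change.

In~\cite{GJKSY}, the weight of $a$ is proportional to the side of its
\emph{matching cell}, the smallest cell of a random quad-tree that contains both
$a$ and a point of $B$. Whether a cell is the smallest one depends on the cells
below it. The algorithm therefore maintains a dynamic quad-tree, and moves
counts of matched points between its levels by a four-case rule. To recover a
point matched in a given cell, it walks down the tree, using a sampler over the
children of each node.

We avoid asking which cell is the smallest. Call a cell \emph{vacant} if it
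contains no point of $B$, and let \emph{every} vacant cell containing $a$
contribute to $w(a)$, in proportion to its side. In a quad-tree these are the
cells below the matching cell, so their sides form a geometric series and little
is lost. But now the total weight is a sum over cells $C$ in which each term
depends only on $|A\cap C|$ and on whether $B\cap C$ is empty. An update changes
one term per scale, and a sample is a weighted cell followed by a uniform point
in it. The quad-tree, the matched counts and the walk all disappear. The
expected weight is bounded by linearity of expectation.

The estimator becomes easier to analyze too. The total weight is known to the
algorithm, so we keep a few independent copies and sample from the lightest.
We apply a Chernoff bound to the estimator that uses exact distances, and then
compare the actual estimator with it term by term. No variance calculation or
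median is needed, and the error of the oracle does not affect the number of
samples.

\subsection{Related Work}

Importance sampling for the Chamfer distance, with one independently shifted
grid per scale, is due to Bakshi, Indyk, Jayaram, Silwal and
Waingarten~\cite{BIJSW}. The grid estimates~\eqref{eq:grid} are their Lemma~A.4.
Faster static algorithms appear in~\cite{FI,FW}. The closest work to ours
is~\cite{GJKSY}, from which we take the plan of storing the weights implicitly
and calling the oracle only on sampled points. It also uses the folklore
Lemma~\ref{lem:sampler}. We include the short proofs of both tools.

Bhattacharya et al.~\cite{BCFJJL} sample by approximate squared distance to a
changing set of centers, for dynamic $k$-means. They also maintain an implicit
assignment, using two levels of hash buckets. Writing a geometric cost as a sum
over the cells of several grids is an old idea. It underlies the embeddings of
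the Earth Mover distance by Charikar~\cite{Cha} and by Indyk and
Thaper~\cite{IT}. Closer to our weights, Indyk~\cite{Ind} estimates $k$-median
costs in a stream by counting, at each scale, the points in cells away from the
centers. Our contribution is the observation that a sum of this kind can serve
directly as the dynamic importance sampler.

\section{Preliminaries}\label{sec:prelim}

As in~\cite{GJKSY}, the points lie in $[U]^d$ with $U=\poly(n)$. The analysis
uses only that the nonzero distances between $A$ and $B$ lie in a known range
$[1,\Phi]$; here $\Phi=dU$. We write all bounds for $d\le\poly(n)$, and otherwise
$\log n$ should be read as $\log(nd)$. The sets start empty, $B$ is nonempty at
each query, and the sequence of operations does not depend on the algorithm's
random choices. Arithmetic operations and uniform random draws take unit time.
A number $\tilde\mu$ is a \emph{$c$-approximation} to $\mu$ if
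$\tilde\mu\le\mu\le c\tilde\mu$.

\begin{definition}[NN oracle]
A \emph{$(1+\beta)$-approximate NN oracle with time parameter $\tau$} supports
three operations in time $\tau$ each: inserting into $B$, deleting from $B$, and
returning a value $\NN(a)$ for a given point $a$. This value is a
$(1+\beta)$-approximation to $\delta(a)$, except with probability
$\rho=1/\poly(n)$.
\end{definition}

As usual, the exponent in $\rho$ may be any constant we wish. An oracle must read
its input point, so $\tau=\Omega(d)$.

\begin{lemma}[Weighted sampler]\label{lem:sampler}
For a collection of at most $N$ items with nonnegative weights, each of the
following can be done in $O(\log N)$ worst-case time: inserting an item,
deleting or reweighting an item given by a pointer, reporting the total weight,
and, if the total is positive, drawing an item with probability proportional to
its weight.
\end{lemma}

\begin{proof}
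Put the items at the leaves of an AVL tree and store at each node the total
weight below it. A modification affects $O(\log N)$ totals. To draw an item,
descend from the root, choosing each child in proportion to its total.
\end{proof}

We also need a dictionary whose keys are tuples of $O(d)$ numbers. An ordinary
balanced search tree on $N$ keys takes $O(d\log N)$ time per insertion, deletion
or lookup, which suffices for Theorem~\ref{thm:main}. When counting logarithms we
use the variant of Gonzalez~\cite{Gon}, which takes $O(d+\log N)$ time.

\subsection{Randomly Shifted Grids}

A \emph{random grid of side $r$} is the partition of $\mathbb{R}^d$ into the
cells $z+rv+[0,r)^d$, for $v\in\mathbb{Z}^d$, where $z$ is uniform in $[0,r)^d$.
The cell of $x$ has index $v=\lfloor(x-z)/r\rfloor$. For all
$x,y\in\mathbb{R}^d$,
\begin{equation}\label{eq:grid}
  \Pr[x,y\text{ are in different cells}]\le\frac{\|x-y\|_1}{r},
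  \qquad
  \Pr[x,y\text{ share a cell}]\le e^{-\|x-y\|_1/r}.
\end{equation}
Indeed, put $t_j=|x_j-y_j|/r$. Coordinate $j$ separates $x$ from $y$ with
probability $\min\{1,t_j\}$, independently of the other coordinates. The first
inequality is a union bound, and the second follows from
$1-\min\{1,t_j\}\le e^{-t_j}$.

\section{Dynamic Algorithm}

We prove the following statement, in which a parameter $k$ controls the failure
probability. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:final}.

\begin{theorem}\label{thm:precise}
Let $\epsilon\in(0,1)$, let $k=O(\log n)$ be a positive integer, and suppose we
have a $(1+\beta)$-approximate NN oracle with time parameter $\tau$. Put
$T=d\log n+\log^2 n$. There is a data structure with worst-case update time
$O(kT+\tau)$ and query time $O(k\epsilon^{-2}(T+\tau)\log^2 n)$ whose answer to
each query is a $(1+\beta)(1+\epsilon)$-approximation to $\CH(A,B)$, except with
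probability at most $4\cdot2^{-k}+n\rho$.
\end{theorem}

\subsection{Algorithm Description}

Set
\[
  L=\lfloor\log_2\Phi\rfloor+1,\qquad
  \lambda=\lceil2\ln n\rceil+2k,\qquad
  K=2\lambda L=O(\log^2 n).
\]
For each \emph{level} $i=0,\dots,L-1$, draw a random grid of side $2^i/\lambda$,
and give each of its cells $C$ the \emph{charge} $c(C)=2^{i+1}$. The grids never
change. A cell $C$ is \emph{vacant} if $B\cap C=\emptyset$. Summing over the
cells of all levels, define
\begin{equation}\label{eq:weights}
  w(a)=\sum_{\text{vacant }C\ni a}c(C),
  \qquad
  W=\sum_{a\in A}w(a)=\sum_{\text{vacant }C}c(C)\,|A\cap C|.
\end{equation}
We keep $k$ \emph{copies} of this construction, with independent grids, and a
single NN oracle for $B$.

\subsubsection{Handling an Update}

Each copy has a dictionary of the cells that meet $A\cup B$, keyed by level and
index. The record of a cell $C$ holds the number $|B\cap C|$ and a sampler on
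$A\cap C$ with unit weights. (A second dictionary takes each $a\in A$ to its $L$
positions in these samplers.) The records are in turn the items of one
\emph{cell sampler}, in which $C$ has weight $c(C)|A\cap C|$ if it is vacant and
$0$ otherwise. By~\eqref{eq:weights}, the total weight of the cell sampler is~$W$.

To insert or delete a point $x$, visit the $L$ cells containing $x$ in each
copy. In each of them, change the sampler on $A\cap C$ or the number
$|B\cap C|$, and recompute the weight of $C$. Create missing records and discard
empty ones. No other record or cell weight is affected. Updates to $B$ are also
passed to the oracle.

\subsubsection{Answering Queries}

To \emph{sample a point} from a copy with $W>0$, draw $C$ from the cell sampler
and then draw a uniform point of $A\cap C$. A given point $a$ is returned with
probability
\begin{equation}\label{eq:sample}
  \sum_{\text{vacant }C\ni a}\frac{c(C)\,|A\cap C|}{W}\cdot\frac1{|A\cap C|}
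  =\frac{w(a)}{W}.
\end{equation}
Queries are answered by Algorithm~\ref{alg:query}, where $\eta=\epsilon/3$ and
$m=\lceil6kK/\eta^2\rceil$.

\begin{algorithm}[H]
\caption{\textsc{Query}}\label{alg:query}
\begin{algorithmic}[1]
  \State Select a copy with the smallest $W$. If $W=0$, return $0$.
  \State Sample points $a_1,\dots,a_m$ independently from this copy.
  \State For each distinct sampled point $a$, obtain $\NN(a)$ and compute $w(a)$
         from its $L$ cells.
  \State Return $\displaystyle
     \tilde\mu=\frac1{1+\eta}\cdot\frac Wm\sum_{j=1}^m\frac{\NN(a_j)}{w(a_j)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness Analysis}

Fix a query, and write $\mu=\CH(A,B)$ for the current sets.

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:query} returns a $(1+\beta)(1+\epsilon)$-approximation to
$\mu$, except with probability at most $4\cdot2^{-k}+n\rho$.
\end{lemma}

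The geometry enters only through the next claim.

\begin{claim}\label{claim:weights}
In each copy, \textup{(i)} $\E[W]\le K\mu$, and \textup{(ii)} with probability at
least $1-e^{-2k}$, every $a\in A$ satisfies $w(a)\ge\delta(a)$.
\end{claim}

\begin{proof}
(i) If the level-$i$ cell of $a$ is vacant, then that grid separates $a$ from its
nearest neighbor in $B$. By~\eqref{eq:grid},
\[
  \E[w(a)]\le\sum_{i=0}^{L-1}2^{i+1}\cdot\frac{\lambda\,\delta(a)}{2^i}
  =K\delta(a).
\]
Now sum over $a\in A$.

(ii) There is nothing to prove for points with $\delta(a)=0$. For any other $a$
we have $1\le\delta(a)\le\Phi$, so some level $i$ has
$2^i\le\delta(a)<2^{i+1}$. If the level-$i$ cell of $a$ is vacant, then
$w(a)\ge2^{i+1}>\delta(a)$. Each $b\in B$ is at distance at least $2^i$ from $a$,
so by~\eqref{eq:grid} it lies in this cell with probability at most
$e^{-\lambda}$. A union bound over the pairs $(a,b)$ gives failure probability at
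most $n^2e^{-\lambda}\le e^{-2k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
By Claim~\ref{claim:weights}(i) and Markov's inequality, each copy has $W>2K\mu$
with probability at most $1/2$. So all $k$ copies do with probability at most
$2^{-k}$. The event in Claim~\ref{claim:weights}(ii) holds in all the copies at
once, except with probability $ke^{-2k}\le2^{-k}$. Hence, except with probability
$2\cdot2^{-k}$, the selected copy satisfies
\[
  W\le2K\mu
  \qquad\text{and}\qquad
  w(a)\ge\delta(a)\ \text{ for all }a\in A.
\]
Fix grids for which this holds. If $W=0$, then $\mu=0$ and the answer is exact,
so assume $W>0$.

The variables $Y_j=\delta(a_j)/w(a_j)$ are independent and lie in $[0,1]$. Points
with $w(a)=0$ contribute nothing to $\mu$, so by~\eqref{eq:sample},
$\E[Y_j]=\mu/W\ge1/(2K)$. For $Z=\frac Wm\sum_jY_j$, the Chernoff bound gives
\[
  \Pr\bigl[\,|Z-\mu|>\eta\mu\,\bigr]
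  \le2\exp\Bigl(-\frac{\eta^2m}{3}\cdot\frac{\mu}{W}\Bigr)
  \le2e^{-k}\le2\cdot2^{-k}.
\]
The oracle is called on at most $n$ points, chosen independently of its own
randomness, so all its answers are valid except with probability $n\rho$. In that
case, comparing the sums term by term gives
$Z/(1+\beta)\le(1+\eta)\tilde\mu\le Z$. If none of these failures occurs, then
\[
  \tilde\mu\le\frac{Z}{1+\eta}\le\mu\le\frac{Z}{1-\eta}
  \le(1+\beta)\,\frac{1+\eta}{1-\eta}\,\tilde\mu
  \le(1+\beta)(1+\epsilon)\,\tilde\mu.\qedhere
\]
\end{proof}

\subsection{Running Time}

\begin{lemma}\label{lem:time}
In the worst case, an update takes $O(kT+\tau)$ time and a query takes
$O(k\epsilon^{-2}(T+\tau)\log^2n)$ time.
\end{lemma}

\begin{proof}
A copy stores at most $2nL$ records. Finding, reading or updating the $L$ records
of one point therefore takes $O(L(d+\log n))=O(T)$ time. An update does this in
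each of the $k$ copies and makes at most one oracle call. A query compares $k$
totals and draws $m=O(k\epsilon^{-2}\log^2n)$ points. Each point costs
$O(\log n)$ to draw, $O(T)$ to weigh, and at most one oracle call.
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:time} together prove
Theorem~\ref{thm:precise}.

\subsection{The High-Probability Guarantee}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:precise} with $k=\Theta(\log n)$. The failure probability
is $1/\poly(n)$, and the update time is $\Ot(d+\tau)=\Ot(\tau)$. For
$\beta=\alpha/2$, use $\epsilon/2$ in place of $\epsilon$. The query time is then
$\Ot((d+\tau)\epsilon^{-2})$, and the ratio is
$(1+\alpha/2)(1+\epsilon/2)\le1+\alpha+\epsilon$. For $\beta=\alpha$, use
$\epsilon/(1+\alpha)$ instead. The ratio is then exactly $1+\alpha+\epsilon$, and
the query bound gains a factor $(1+\alpha)^2\le4\max\{1,\alpha^2\}$.
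\end{proof}

Taking $k=5$ instead gives success probability at least $3/4$, with update time
$O(d\log n+\log^2n+\tau)$ and query time
$O(\epsilon^{-2}(d\log n+\log^2n+\tau)\log^2n)$ for $\beta=\alpha/2$. This
recovers the explicit constant-probability bounds of~\cite[Section~3]{GJKSY} as
well.

\end{document}
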